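# Discovering Optimal Gapped Patterns in Text Databases in Time $\tilde O(n^{(2d-1)/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discovery of classification rules in labeled texts, where the condition of a rule is a gapped pattern such as

$$\texttt{TTGACA}\ [0,20]\ \texttt{TATAAT}\ [0,10]\ \texttt{AGGAGG}\ \Rightarrow\ C .$$

A pattern has at most $d$ words of arbitrary length, with at most $k$ letters between the end of one word and the start of the next. Texts of total length $n$ can contain $\Theta(n^{d+1})$ such patterns. For fixed $d\ge2$ and $k$, we find a pattern of optimal confidence, or of minimum empirical error, in deterministic worst-case time $O(n^{(2d-1)/3}\log^4 n)$ and space $O(n\log^2 n)$. Any smaller exponent would refute the $(2d-1)$-Orthogonal Vectors hypothesis. We also prove two unconditional tight bounds. For $d\ge3$, the largest number of document sets that the patterns can define is $\tilde\Theta(n^{2d/3})$, and representatives of all of them can be listed in that time. On texts of length at most $\ell$, the VC-dimension of the class is $\frac{2d-1}{3}\log_2\ell+O(\log\log\ell)$.

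## 1 Introduction

Many signals in sequence data consist of several conserved words separated by short spacers of variable length. Protein motifs are a standard example, and searching for a given pattern of this kind is well studied [4]. In data mining the pattern is unknown. We receive positive and negative texts and must find the pattern that separates them best.

Arimura, Wataki, Fujino and Arikawa [3] posed this problem for two words, solved it with suffix trees and range queries, and related it to agnostic PAC-learning. Later work treated more words [2] and other pairs at bounded distance [15]. The proximity in [3] bounds the distance between the *starting positions* of the words, so a word longer than the proximity must overlap its successor. That paper ends by proposing an extension to structured patterns.

In this paper we bound the *gaps between* the words, so that a pattern can describe a long region with a few variable sites. The known exact methods for related classes rely on enumeration. Inenaga *et al.* [16] prune an exhaustive search over patterns with variable-length don't cares. Oliveira *et al.* [19], for pairs of motifs, try all placements of the wildcards. With an unbounded number of wildcards, several motif problems are NP-complete [18].

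For $d$ words there are $O(n^{d+1})$ candidates. Suffix trees can take care of the first and the last word, but both ends of every other word matter, and each such word appears to cost a factor $n$. We know of no earlier bound that avoids this. We show that a factor $n^{2/3}$ per word suffices, and that the number of distinguishable patterns grows at exactly this rate.

The main idea is to identify patterns that match the same *documents*, even when their occurrences differ. A long pattern either has few occurrences or is essentially periodic. In a periodic pattern, the location of a gap has two coordinates: the period that contains it and its offset in that period. A text can test either coordinate without testing the other. Thus $t$ texts of length $t^2$ can distinguish about $t^2$ locations per gap. We prove that this is the worst case.

In Section 3, we describe the algorithm and treat patterns whose inner words are short. In Section 4, we give canonical forms for the remaining patterns and prove the upper bounds (Theorems 1 and 2). In Section 5, we prove the matching lower bounds and determine the VC-dimension (Theorems 3–5). For a single word, the VC-dimension was studied by Golovnev *et al.* [11].

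Section 3 combines known tools: two trees around a gap [1], pairs of heavy paths [10, 20], and a sweep for maximum discrepancy [8]. Section 4 borrows the furthest-reaching matches of Landau and Vishkin [17] and the principle "few matches or almost periodicity" [6, 7]. Those works concern one given pattern, whereas we must control all patterns at once.

## 2 Preliminaries

### 2.1 Texts and patterns

Fix a finite alphabet $\Sigma$ and integers $d\ge2$ and $k\ge1$, and put $K=dk$. A *gap* is a set of strings over $\Sigma$ of length at most $k$. This covers length ranges, wildcards and character classes. The gap $\diamond$ consists of all strings of length $0$ to $k$. We fix a family $\mathcal G$ of allowed gaps. Hidden constants depend on $d$, $k$ and $\mathcal G$, and a tilde hides logarithmic factors.

A *pattern* is an expression
$$P=\alpha_1G_1\alpha_2\cdots G_{r-1}\alpha_r,\qquad 1\le r\le d,$$
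with words $\alpha_j\in\Sigma^+$ and gaps $G_j\in\mathcal G$. The words $\alpha_2,\dots,\alpha_{r-1}$ are *inner*, and $G_1\alpha_2\cdots G_{r-1}$ is the *skeleton*. The *length* of $P$ is the total length of its words.

We write $W[x,y)$ for the subword of $W$ at positions $x,\dots,y-1$. An *occurrence* of $P$ in $W$ is a sequence of intervals $[b_j,e_j)$ with $e_j\le b_{j+1}$, $W[b_j,e_j)=\alpha_j$ and $W[e_j,b_{j+1})\in G_j$. If one exists, $P$ *matches* $W$.

The *joints* of an occurrence are $c_0=b_1$ and $c_j=e_j$ for $1\le j\le r$. The joints $c_1,\dots,c_{r-1}$ are *inner*, and $c_{r-1}-c_1$ is the *inner span*. The distance between two given letters or joints of $P$ varies by at most $K$ from one occurrence to another.

### 2.2 Data mining problems

A *sample* is a set $S$ of $m$ nonempty *documents* of total length $n$, divided into a positive part $S_1$ and a negative part $S_0$. Let $count(P,T)$ be the number of documents of $T$ that $P$ matches. We take the following problems from [3].

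**Definition 1 (Optimized confidence).** Given $S$ and $\sigma\in[0,1]$, maximize $count(P,S_1)/count(P,S)$ over the *frequent* patterns, those with $count(P,S_1)\ge\max\{1,\sigma m\}$.

**Definition 2 (Empirical error minimization).** Given $S$, minimize the number of misclassified documents. Equivalently, maximize $count(P,S_1)-count(P,S_0)$.

Two patterns are *equivalent* if they match the same documents of $S$.

### 2.3 Suffix trees

Let $A$ be the concatenation of the documents, with a separator between neighbors and infinitely many separators on both sides. The separators are pairwise distinct and lie outside $\Sigma$. Every occurrence in $A$ therefore lies in one document.

We use the following standard facts [12]. A suffix tree can be built in linear time. It supports constant-time *longest common extension* (LCE) queries, which return the length of the common prefix of two suffixes. The *locus* of a subword is the highest node whose string has that subword as a prefix. The numbers of positive and negative documents below all nodes can be computed in linear time [14]. Hence the one-word patterns form $O(n)$ classes, which can be evaluated in $O(n)$ time.

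The nodes of a tree of size $O(n)$ can be partitioned into downward *heavy paths* so that each root-to-leaf path meets $O(\log n)$ of them [20].

### 2.4 Periods

Let $X\in\Sigma^L$ have smallest period $q$. We call $X$ *periodic* if $q\le L/3$. In that case $X^\infty$ is the two-way infinite string of period $q$ with $X^\infty[0,L)=X$. A *run* of $X$ is a maximal interval of $A$ that has period $q$ and contains an occurrence of $X$. Periodic strings $X,Y\in\Sigma^L$ are *conjugate* if $Y^\infty$ is a shift of $X^\infty$.

**Lemma 1.** *Distinct occurrences of $X$ are at least $q$ apart. If $X$ is periodic, occurrences in the same run differ by a multiple of $q$. Pairwise nonconjugate periodic strings of length $L$ have $O(n/L)$ runs in total.*

*Proof.* A distance below $q$ would be a smaller period. The second claim holds because $X[0,q)$ is primitive. For the third, a string of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$ [9]. So two runs that overlap in at least $2L/3$ positions have the same period, coincide, and belong to conjugate strings. The runs in question therefore start more than $L/3$ apart. □

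## 3 The Mining Algorithm

The algorithm searches families of patterns with a common skeleton. A *frame* is a family $P(x,y)$, indexed by a rectangle of positive integers, together with a list of *points* $(u,v;s)$, where $s\in S$. It must satisfy two conditions.

- All $P(x,y)$ have the same skeleton. The first word is the length-$x$ suffix of a fixed string, and the last word is the length-$y$ prefix of a fixed string.
- $P(x,y)$ matches $s$ if and only if some point $(u,v;s)$ has $x\le u$ and $y\le v$.

The *size* of a frame is one plus its number of points. A *block* of length $L$ is a separator-free fragment $A[iL,(i+1)L)$. Figure 1 gives the algorithm. The frames in Lines 5 and 7 are defined in Section 4.4.

```
Procedure Find_Gapped
1  L0 := the least power of two that is at least n^(2/3);
2  Evaluate the single words, and a word that matches no document;
3  Search the frames of Lemma 3 with T = 2 L0;
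4  if d >= 3 then foreach power of two L with L0 <= L <= n/2 do
5     foreach block of length L do search its anchored frames;
6     foreach conjugacy class of periodic blocks of length L do
7        choose one block in it and search its periodic frames;
8  Output the best pattern found.
```
**Fig. 1.** The algorithm for finding an optimal gapped pattern

### 3.1 Searching a frame

**Lemma 2.** *Within a frame of size $N$, both problems can be solved in time $O(N\log^2n)$ and space $O(N)$.*

*If the points involve $m'$ documents, then in time $O(N(m'+\log n))$ we can also list $O(Nm')$ patterns of the frame with their counts. Every pattern of the frame that matches a document is equivalent to a listed pattern of at least the same length.*

*Proof.* Clip the points to the rectangle, and sweep $x$ downward through their first coordinates. Let $top(s)$ be the largest $v$ among the points $(u,v;s)$ with $u\ge x$. Then $P(x,y)$ matches $s$ exactly when $y\le top(s)$. For the listing, keep the documents sorted by $top$, and scan them at each value of $x$.

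For optimization, give each document a weight. A segment tree over the second coordinates maintains the total weight matched by $P(x,y)$, with at most one range addition per point. A second tree maintains $count(P(x,y),S_1)$. This count is nonincreasing in $y$, so the frequent patterns form an initial interval. We can thus maximize the weight, over all patterns or over the frequent ones, in time $O(N\log n)$.

Weights $1$ and $-1$ solve error minimization. Weights $1-\theta$ and $-\theta$ test whether a frequent pattern has confidence at least $\theta$. Distinct confidences differ by at least $1/m^2$, so $O(\log n)$ tests suffice. □

### 3.2 Patterns with short inner words

**Lemma 3.** *For $T\ge1$, there are frames of total size $O(nT^{d-2}\log^2n)$ that contain every pattern which matches a document, has at least two words, and has all inner words shorter than $T$. They can be generated in time $O(nT^{d-2}\log^3n)$ and space $O(n\log^2n)$.*

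*Proof.* Fix the gaps and the lengths of the inner words. There are $O(T^{d-2})$ choices, which we handle one at a time. Trying all starting positions and gap lengths gives $O(n)$ skeleton occurrences $[p,p')$. Sort them by skeleton using LCE queries.

Position $p$ defines a root-to-leaf path in the suffix tree of the reversal of $A$, and $p'$ defines one in the suffix tree of $A$. Suppose these paths meet heavy paths $\pi$ and $\pi'$. Let $u$ and $v$ be the string depths of the last shared nodes. Add $(u,v;s)$ to the frame indexed by the skeleton, $\pi$ and $\pi'$, where $s$ is the document of the occurrence.

This frame consists of the patterns whose reversed first word has its locus on $\pi$ and whose last word has its locus on $\pi'$. The words with locus on $\pi'$ are prefixes of one string, with lengths in an interval. Such a word of length $y$ occurs at $p'$ exactly when the path of $p'$ meets $\pi'$ and $y\le v$. The same holds on the left. Each skeleton occurrence produces $O(\log^2n)$ points. □

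## 4 Canonical Forms for Long Patterns

Fix $X\in\Sigma^L$ that occurs in $A$. Each occurrence $w$ of $X$ gives a *text view* $A_w$, defined by $A_w[x]=A[w+x]$. A *view* is a text view or, if $X$ is periodic, the string $X^\infty$. Every view has $X$ at $[0,L)$.

A *marked pattern* has a distinguished copy of $X$, its *core*, inside one word $\alpha_h$. It *fits* a view $W$ if it has an occurrence in $W$ with the core at $[0,L)$. The text views that it fits determine the documents that it matches.

### 4.1 Sliding the gaps

For views $R$ and $W$ we define a set $F(R,W)$ of $O(1)$ positions. In what follows, $\min\emptyset=\infty$. Put
$$f_0=L,\qquad f_1=\min\{x\ge L: R[x]\ne W[x]\},$$
$$f_{i+1}=\max_{|\delta|\le K}\ \min\{x\ge f_i+k: R[x]\ne W[x+\delta]\}\qquad(1\le i<d).$$
For each $0\le i<d$ there is then a shift $\varepsilon_i$ with $|\varepsilon_i|\le K$ and
$$R[x]=W[x+\varepsilon_i]\quad\text{for all }x\in[f_i+k,f_{i+1}).\tag{1}$$

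Call an interval *smooth* if $R$ has a period at most $2K$ on it. Let $next(x)$ be the supremum of the $y$ such that $[x+k,y)$ is smooth. Let $prev(x)$ be the infimum of the $y$ such that $[y,x-k)$ is smooth. The set $F(R,W)$ consists of the finite values among
$$f_i,\qquad next^u(f_i+3K),\qquad prev^u(f_i-2K)\qquad(0\le i,u\le d),$$
together with those given by the mirror-image construction to the left of the core. It can be computed with $O(1)$ LCE queries. Put $\Lambda=20dK$.

**Lemma 4.** *Let $\mathcal W$ be a nonempty set of views, and let $F=\bigcup_{W\in\mathcal W}F(R,W)$. Fix an occurrence by which a marked pattern $P$ fits $R$. There is a marked pattern $P'$ that fits $R$, fits the same members of $\mathcal W$ as $P$, and satisfies one of the following.*

1. *It has fewer words than $P$.*
2. *It has the same $r$ and $h$. It fits $R$ by an occurrence of no larger inner span, in which every gap starts within $\Lambda+k$ of $F$.*

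*Proof.* Let $[b_j,e_j)$ be the word intervals in $R$. An occurrence by which $P$ fits $W$ shifts them by amounts $\delta_j$, with $\delta_h=0$ and $|\delta_j|\le K$. We have $e_h\le f_1$. Since $b_{j+1}\le e_j+k$, induction gives $e_{h+i}\le f_{i+1}$. Hence
$$P\text{ fits }W\ \Longrightarrow\ e_r\le f_d.\tag{2}$$

Suppose that gap $j$ lies to the right of the core and that $c=e_j$ is farther than $\Lambda$ from $F$. The left side is symmetric. Put $J=[c-10dK,\,c+10dK]$.

For each $W\in\mathcal W$ with $c<f_d$, the interval $J$ lies in some
$$I=[a,a')=[f_i+3K,\ f_{i+1}-2K).$$
By (1),
$$W[x+\delta]=R[x+\delta-\varepsilon_i]\qquad(x\in I,\ |\delta|\le K).\tag{3}$$

*Case 1: $J$ is not smooth.* Obtain $P'$ by filling gap $j$ with $R[e_j,b_{j+1})$, which merges two words. Every view fitted by $P'$ is fitted by $P$.

Conversely, let $P$ fit $W\in\mathcal W$. By (2), the interval $I$ exists. Call word $l$ *straight* if $\delta_l=\varepsilon_i$. By (3), a word that is not straight has a smooth intersection with $I$.

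Let $l\ge h$ be least with $e_l\ge a$, so that $b_l\le a+k$. We claim that one of the words $l,\dots,j$ is straight. Otherwise induction gives $e_{l+u}\le next^{u+1}(a)$ for $l+u\le j$. Therefore $next^u(a)<c\le next^{u+1}(a)$ for some $u<d$. Each of these two values is in $F$ or is infinite. So $J$ lies in the smooth interval $[next^u(a)+k,\ next^{u+1}(a))$, a contradiction.

If $e_r\le a'$, give the shift $\varepsilon_i$ to all words after this straight word. Otherwise let $l'$ be greatest with $b_{l'}\le a'$, so that $e_{l'}\ge a'-k$. The same argument with $prev$ finds a straight word among $j+1,\dots,l'$. Give the shift $\varepsilon_i$ to all words between the two straight words.

In both situations the affected words and gaps lie in $I$. By (1), we obtain an occurrence in $W$ in which those gaps have the same contents as in $R$. Thus $P'$ fits $W$, and alternative 1 holds.

*Case 2: $R$ has a period $p\le2K$ on $J$.* Let $\alpha_l$ and $\alpha_{l'}$ be the nearest words of length at least $4K$ to the left and to the right of gap $j$. Since $c>L+\Lambda$, the word $\alpha_l$ exists, $l\ge h$, and $e_l\ge c-5dK$.

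Move everything between these two words $p$ positions to the left in $R$. This shortens $\alpha_l$ and lengthens $\alpha_{l'}$. If $\alpha_{l'}$ does not exist, move everything after $\alpha_l$. The core is untouched, and the moved words and gaps keep their contents. Call the result $P'$.

If $W\in\mathcal W$ has $f_d\le c$, then $f_d<c-\Lambda$, and neither pattern fits $W$ by (2). Otherwise (1) shows that $W$ has period $p$ on $[c-8dK,c+8dK]$. Hence both $R[x]$ and $W[x+\delta]$ have period $p$ for $|x-c|\le7dK$, for every $|\delta|\le K$.

This range contains everything that was moved. It also contains the letters removed from $\alpha_l$ or added to $\alpha_{l'}$, and $p$ adjacent unchanged letters of each word. Consequently the same shift vectors give occurrences of $P$ and of $P'$ in $W$.

Each application of Case 2 decreases the total distance of the gaps from the core, so the process ends. □

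### 4.2 Patterns with few occurrences

Suppose $X$ is periodic with smallest period $q$, and put $\lambda=2d(q+k)$. A *defect* is a position $y$ with $A[y]\ne A[y+q]$. A position is *dirty* if it is within $\lambda$ of a defect.

For an occurrence $w$ of $X$, let $y_1$ be the first defect after $w$, and let $y_{i+1}$ be the first defect after $y_i+\lambda$. Define $y_{-1},y_{-2},\dots$ in the same way to the left. These positions depend only on the run of $w$. We call $y_{\pm1},\dots,y_{\pm(d+1)}$ the *landmarks* of the run.

**Lemma 5.** *Consider an occurrence in $A$ of a marked pattern with its core at $w$, and a dirty position $z\in[b_1,e_r]$. Suppose that no defect $y$ strictly between $w$ and $z$ has $y$ and $y+q$ in the same word. Then $z$ is within $2\lambda$ of a landmark of the run of $w$.*

*Proof.* We treat $z\ge w$; the other case is symmetric. Every defect between $w$ and $z$ lies in one of the intervals $[e_j-q,e_j+k)$. Each of these, and also $[z,z+\lambda]$, contains at most one of $y_1,y_2,\dots$. Hence $y_{d+2}>z+\lambda$.

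Take a defect $y$ within $\lambda$ of $z$. If $y\ge w$, then $y\in[y_i,y_i+\lambda]$ for some $1\le i\le d+1$. If $y<w$, then $y\le y_{-1}<z$. □

Call a marked pattern *periodic* if $X$ is periodic and the pattern fits $X^\infty$. Call it *anchored* otherwise.

**Lemma 6.** *Let $w_0$ be an occurrence of any $X\in\Sigma^L$. In time $O(n)$ we can compute a set $\mathcal V$ of $O(n/L)$ text views such that an anchored pattern that fits $A_{w_0}$ fits no text view outside $\mathcal V$.*

*Proof.* If $X$ is not periodic, take all text views and use Lemma 1. Otherwise consider two occurrences of an anchored pattern, with cores at $w_0$ and $w$. We claim that some letter of a word is dirty in both.

Suppose not. Call a word *long* if it has at least $q$ letters; the word containing the core is long. A *cluster* is a maximal stretch of the pattern made of gaps and words that are not long. In any occurrence it takes at most $d(q+k)$ positions.

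For each cluster, pick an adjacent letter of a long word. Fill the gaps of the cluster as in one of the two occurrences in which that letter is not dirty. The filled cluster, together with $q$ letters of each neighboring long word, has period $q$, because $\lambda\ge d(q+k)+q$. Each word also has period $q$, since a violation would be a defect in both occurrences.

Any $q+1$ consecutive letters of the resulting string lie in a word or in one such extended cluster. So the whole string has period $q$, and the pattern fits $X^\infty$. This contradiction proves the claim.

Among the letters dirty in both occurrences, take one nearest to the first letter of the core, in the order of the letters of the pattern. By this choice, Lemma 5 applies to it in both occurrences. We get landmarks $y$ of the run of $w_0$ and $y'$ of the run of $w$ with
$$|(y'-w)-(y-w_0)|\le4\lambda+K.$$

Let $\mathcal V$ contain the views $A_w$ that satisfy such an inequality. By Lemma 1, there are $O(n/L)$ pairs $(y,y')$, and each allows $O(\lambda/q)=O(1)$ values of $w$. Linear scans find the occurrences, the defects and the landmarks. □

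### 4.3 Stretching periodic patterns

Let $X$ be periodic with $t_X$ runs, and put $M=4dL+K$ and $\mu=6\lambda$. Let $D$ consist of $0$, $L$, $M$, and all distances between two landmarks of a common run. Then $|D|=O(t_X)$.

For an occurrence in $X^\infty$, two joints are *tied* if their distance is within $\mu$ of an element of $D$. This defines the *tie graph* on the joints.

**Lemma 7.** *Let $P$ occur in $X^\infty$ with inner span at most $M$, and let an inner word $\alpha_h$ contain $X$. Then some equivalent pattern with the same number of words has an occurrence with these same properties, with the same joints modulo $q$, and with a connected tie graph.*

*Proof.* Let $I$ be a component of the tie graph that is not the whole graph. Move all joints of $I$ by $q$ in the same direction, each inner joint together with its gap. Let $P'$ be the resulting pattern. Moving the complement of $I$ in the opposite direction gives the same pattern.

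A word changes only if its two joints are not tied. Since $0\in D$, such a word has at least $2q$ letters before and after the move. Since $L\in D$, if $\alpha_h$ changes then it retains at least $L+q$ letters, and so still contains $X$. Since $M\in D$, the inner span stays at most $M$.

We show that $P$ and $P'$ are equivalent. Take an occurrence of either one in $A$. All its words have period $q$, so Lemma 5 applies to every dirty joint. The distance between two dirty joints is therefore within $4\lambda$ of $D$. In the given occurrence of $P$ in $X^\infty$, their distance is within $4\lambda+K+q\le\mu$ of $D$, so they are tied. Hence $I$ or its complement has no dirty joint.

Apply the move, or its inverse, to that set of joints in $A$. Around each moved joint, $A$ has period $q$ and contains no separator. So gaps keep their contents, and words with both ends moved keep theirs. A word with one end moved gains or loses a period exactly as in $X^\infty$. We obtain an occurrence of the other pattern in the same document.

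Finally, choose a joint in $I$ and a joint outside it, and repeat the move in the direction that brings them closer. Since $0\in D$, a tie between $I$ and its complement eventually appears. No tie inside either set is lost, so the number of components decreases. □

### 4.4 Building the frames

A *cut* of a view $R$ is an occurrence of a skeleton in $R$, with a core marked in an inner word. It defines patterns $P(x,y)$, whose outer words are the $x$ letters of $R$ before it and the $y$ letters after it.

The parts of $P(x,y)$ on the two sides of the core fit a view $W$ independently. So the pairs $(x,y)$ for which $P(x,y)$ fits $W$ form a possibly empty quadrant $x\le u$, $y\le v$. Trying all gap lengths finds $(u,v)$ with $O(1)$ LCE queries. For a text view in document $s$, we call $(u,v;s)$ its point.

**Lemma 8.** *There are frames of total size $O(n^{(2d-1)/3}\log^2n)$ such that every pattern that matches a document is equivalent to a single word or to a pattern in a frame. They can be generated in time $O(n^{(2d-1)/3}\log^3n)$ and space $O(n\log^2n)$.*

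*They are the frames of Lemma 3 with $T=2L_0$, together with frames of size $O(n^{1/3})$ each and of total size $O(n^{(2d-1)/3})$.*

*Proof.* Let $P$ match a document and have the fewest words in its class, and assume $r\ge2$. If its inner words are shorter than $2L_0$, Lemma 3 covers it. This settles $d=2$.

Otherwise its longest inner word $\alpha_h$ has length in $[2L,4L)$ for one of the values $L$ in Line 4. Every occurrence has inner span at most $M$. In a fixed occurrence in $A$, the word $\alpha_h$ contains a block $X=A[w_0,w_0+L)$, which we mark. Put $t=n/L\le n^{1/3}$.

*Anchored frames.* Let $R=A_{w_0}$. Let $\mathcal W$ consist of the set $\mathcal V$ of Lemma 6 and, if $X$ is periodic, of $X^\infty$.

If $P$ is anchored, so is the pattern $P'$ given by Lemma 4. By Lemma 6 the two are equivalent. The choice of $P$ excludes alternative 1. Hence each gap of $P'$ starts at one of $O(t)$ known positions.

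We enumerate the $O(t^{d-1})$ cuts of this form with the core at $[0,L)$. For each, take the rectangle of pairs $(x,y)$ that give separator-free outer words. If $X$ is periodic, remove the quadrant that fits $X^\infty$, and split the rest into at most two rectangles. The remaining patterns are anchored and fit $R$. By Lemma 6, the points of $\mathcal V$ make each rectangle a frame of size $O(t)$.

Over all $O(t)$ blocks, the total size is $O(t^{d+1})$. The sum over $L$ is $O(n^{(d+1)/3})$, which is within the bound.

*Periodic frames.* Suppose $P$ is periodic. Its word $\alpha_h$ has at least $2L$ letters, so it contains every conjugate of $X$. After marking a new core, we may assume that $X$ is the block chosen in Line 7.

Let $R=X^\infty$, and let $\mathcal W$ be the set of all text views. Let $\Phi$ be the set of residues modulo $q$ of the positions within $\Lambda+k$ of $F$. We claim that $|\Phi|=O(t_X)$.

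The positions derived from $f_0$ depend only on $R$. For $W=A_w$, the position $f_1$ is the end of the run of $w$, measured from $w$. Replacing $w$ by another occurrence in that run shifts $W$ and $f_1$ by a multiple of $q$, and such a shift leaves $R$ invariant. It therefore shifts $f_2,\dots,f_d$, and everything derived from $f_1,\dots,f_d$, by the same multiple. The left side is symmetric. So one view per run determines $\Phi$, which proves the claim.

Apply Lemma 4, where alternative 1 is again excluded, and then Lemma 7. We obtain an equivalent pattern whose inner joints have residues in $\Phi$ and whose tie graph has a spanning tree.

In this tree, the degrees of $c_0$ and $c_r$ sum to at most $r+1$. Suppose first that $c_r$ has degree no larger than that of $c_0$. Removing $c_r$ leaves the subtree of $c_0$ and $g\le(r-1)/2$ other subtrees. The subtree of $c_0$ contains an inner joint, since otherwise $c_0c_r$ would be the only edge.

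Translate by a multiple of $q$ so that $0\le c_0<q$. We guess the shape of the tree and then the inner joints, beginning with the subtree of $c_0$ and using $0$ in place of $c_0$.

- A joint whose parent is known differs from it by an element of $\pm D$, up to $\mu+q=O(q)$. Its residue lies in $\Phi$. This leaves $O(t_X^2)$ choices.
- The root of another subtree is within $M$ of a known inner joint. This leaves $O(L)$ choices.

We also guess the gaps and their lengths. We keep each valid skeleton that has $X$ in an inner word, and mark one such copy. This gives $O(t_X^{2(r-1-g)}L^g)$ cuts. In the frame of a cut, $x$ ranges over the positive values that put $c_0$ in $[0,q)$, and $1\le y\le n$.

We next show that $O(t_X)$ points suffice for this frame. Let $P(x,y)$ match $s$, and take an occurrence in $s$ whose core is leftmost. If none of $c_0,\dots,c_{r-1}$ were dirty, there would be no defect in $[b_1-q,e_r-q)$, because the words have period $q$. The whole occurrence could then be moved left by $q$.

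So one of these joints is dirty, and by Lemma 5 it is within $2\lambda$ of a landmark. The cut determines its distance from the core up to $K+q$. By Lemma 1, each landmark leaves $O(1)$ candidates for the core position. We take the points of these text views.

If $c_0$ has the smaller degree, exchange the roles of the two ends and use rightmost occurrences.

By Lemma 1, $\sum_Xt_X=O(t)$. For given $L$, $r$ and $g$, the total size of the periodic frames is therefore
$$O\Big(\sum_X t_X^{\,2r-1-2g}L^g\Big)=O\big(t^{2r-1-2g}L^g\big)=O\big(t^{2r-1-3g}\,n^g\big).$$
The exponent $2r-1-3g$ is positive and $t\le n^{1/3}$. The sum over $L$ is thus geometric and is $O(n^{(2r-1)/3})$.

*Generation.* For each block we spend $O(n)$ time on its period, occurrences, landmarks and conjugacy tests, and on LCE structures for $A$ and a piece of $X^\infty$. This totals $O(n^{4/3})$, which is within the bound for $d\ge3$. Afterwards each guess and each point takes constant time. The frames are generated one at a time. □

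**Theorem 1.** *For fixed $d\ge2$, $k$ and $\mathcal G$, the algorithm Find_Gapped solves the optimized confidence problem and the empirical error minimization problem in deterministic time $O(n^{(2d-1)/3}\log^4n)$ and space $O(n\log^2n)$.*

*Proof.* Both objectives depend only on the equivalence class. By Lemma 8, every class is represented in Line 2 or in a frame. Apply Lemma 2 to each frame. □

Other scores, such as entropy or $\chi^2$, can be optimized by listing all classes. A listed pattern is represented by positions and lengths, and a class may be listed more than once.

**Theorem 2.** *For $d\ge3$, we can list a representative of every equivalence class, with its positive and negative counts, in time $O(n^{2d/3}\log^3n)$.*

*Proof.* Line 2 handles single words and the empty class. The anchored and periodic frames involve $O(n^{1/3})$ documents each, so Lemma 2 lists them in time $O(n^{2d/3})$.

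It remains to cover the patterns whose inner words are shorter than $2L_0$. For each power of two $T\le n$, let $S_T$ consist of the documents of length at least $T$. There are at most $n/T$ of them. Apply Lemma 3 to $S_T$ with the bound $2\min\{T,L_0\}$. List its frames by Lemma 2, keeping only the patterns of length at least $T$.

These patterns match nothing outside $S_T$, so their counts are correct. They represent every remaining pattern of length in $[T,2T)$. Apart from lower-order sorting costs, the time is
$$O\big(n\min\{T,L_0\}^{d-2}\log^2n\cdot n/T\big)=O(n^2L_0^{d-3}\log^2n)=O(n^{2d/3}\log^2n)$$
for each of the $O(\log n)$ values of $T$. □

## 5 Lower Bounds and Agnostic PAC-learning

In this section $\Sigma\supseteq\{\mathtt a,\mathtt b,\mathtt c\}$ and $\diamond\in\mathcal G$. We construct texts on which $d$ words make $2d-1$ independent choices. Forcing a wildcard to cover a changed letter is a device used in [18]. Here periodicity lets each gap make two choices.

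Let $N\ge3$, $H=5KN$ and $q=H+1$, and put
$$U=\mathtt b(\mathtt a^H\mathtt b)^{10dN},\qquad E=\mathtt a^NU\mathtt a^N.$$
The copies of $\mathtt a^H$ in $U$ are its *segments*, numbered from $1$. For $1\le i<d$ and $1\le v\le N$, define the following texts.

- $End(v)=\mathtt a^vU\mathtt a^{N+1-v}$.
- $Del_i(v)$ is $E$ with one letter deleted from segment $10Ni+2v$.
- $Sub_i(v)$ is $(\mathtt{ba}^H)^{2N+1}U(\mathtt a^H\mathtt b)^{2N+1}$, with letter number $k(v+1)$ of segment $10Ni$ of $U$ replaced by $\mathtt c$.

They form $2d-1$ *families*, each of $N$ texts of length $O(N^2)$. A pattern is *full* if it matches $E$, matches no text $\mathtt a^vU\mathtt a^{N-v}$ with $0\le v\le N$, and matches a member of every family $Sub_i$.

**Lemma 9.** *A full pattern matches at most one text of each family.*

*Proof.* Its words are subwords of $E$, so they contain no $\mathtt c$. The excluded texts are all the subwords of $E$ of length $|U|+N$. Hence an occurrence in $E$ spans more than $|U|+N$ positions, and an occurrence in any text spans more than $|U|+N-K$.

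An occurrence in $Sub_i(v)$ therefore starts at an offset of at most $(4N+2)q+K$. It covers the letter $\mathtt c$, whose offset is $(10i+2)Nq+k(v+1)$, and this letter lies in a gap. In every occurrence of the pattern, the distance from the start to that gap is between $(10i-3)Nq$ and $(10i+3)Nq$.

These $d-1$ ranges are disjoint. So there are exactly $d-1$ gaps, and gap $i$ is the one in range $i$. Moreover, each of $\alpha_1,\dots,\alpha_{d-1}$ is long enough to contain a $\mathtt b$.

Let $\alpha_i$ end in $\mathtt{ba}^x$. In $Sub_i(v)$, gap $i$ contains $\mathtt c$ and starts in the same segment. Thus $x<k(v+1)\le x+k$, which determines $v$.

An occurrence in $End(v)$ must fill the whole text. Thus $\alpha_1$ begins with $\mathtt a^v\mathtt b$, which determines $v$.

An occurrence in $Del_i(v)$ starts at an offset of at most $N+K$ and covers $\mathtt{ba}^{H-1}\mathtt b$. No word contains this string, so a gap touches it, and by position this is gap $i$. Across the texts of the family, the start of gap $i$ varies by at most $N+2K$. Two different values of $v$ would require a variation of at least $q-k>N+2K$. □

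Let $1\le x,y,u_i,v_i\le N$ with $x+y>N$. Define $Q(x,y;\mathbf u,\mathbf v)$ from $\mathtt a^xU\mathtt a^y$ by replacing, for each $i$, letter $k(v_i+1)$ of segment $10Ni+2u_i$ by $\diamond$.

The words of this pattern contain every $\mathtt b$ of $U$. So it matches $\mathtt a^{x'}U\mathtt a^{y'}$ exactly when $x\le x'$ and $y\le y'$. It matches $Del_i(u_i)$ with gap $i$ empty. It matches $Sub_i(v_i)$ when moved left by $2u_i$ periods. Hence it is full, and by Lemma 9 it matches no other member of these families.

**Theorem 3.** *For $d\ge3$, the largest number of equivalence classes on a sample of total length at most $n$ is $\Omega(n^{2d/3})$ and $O(n^{2d/3}\log^3n)$. The running time in Theorem 2 is therefore optimal up to logarithmic factors.*

*Proof.* Take all texts $Del_i(v)$, $Sub_i(v)$, $\mathtt a^vU\mathtt a^N$ and $\mathtt a^NU\mathtt a^v$. Their total length is $O(N^3)$. The documents matched by $Q(x,y;\mathbf u,\mathbf v)$ determine all its parameters, so there are at least $N^{2d}/2$ classes. The upper bound follows from Theorem 2. □

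Given sets $V_1,\dots,V_{2d-1}\subseteq\{1,\dots,N\}$, form a *clause text* as follows. From each family $\tau$, take the members indexed by $V_\tau$, and concatenate them all with $\mathtt c^{k+1}$ between neighbors. If all the sets are empty, use the text $\mathtt c$.

A pattern whose words avoid $\mathtt c$ matches the clause text exactly when it matches one of the pieces. The pattern $Q(x,N+1-x;\mathbf u,\mathbf v)$ selects one index from each family, and every selection is possible. It matches the clause text exactly when the index selected from some family $\tau$ lies in $V_\tau$.

**Theorem 4.** *For $d\ge2$, the VC-dimension of the patterns on texts of length at most $\ell$ is*
$$\frac{2d-1}{3}\log_2\ell+O(\log\log\ell).$$
*The class is properly agnostically PAC-learnable with accuracy $\epsilon$ and confidence $1-\delta$ in time $\ell^{(2d-1)/3}\,\mathrm{poly}(\log\ell,1/\epsilon,\log(1/\delta))$.*

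*Proof.* Let $N=\Theta(\ell^{1/3})$ be a power of two, small enough that clause texts have length at most $\ell$. For each family and each bit position, form the clause text containing just those members $v$ of that family for which this bit of $v-1$ is one. These $(2d-1)\log_2N$ texts are shattered.

Conversely, suppose $m$ texts are shattered. Lemmas 2 and 8 give
$$2^m=O\big(m\,(m\ell)^{(2d-1)/3}\log^2(m\ell)\big),$$
which yields the upper bound.

Minimizing the empirical error on a sample of size polynomial in the VC-dimension, $1/\epsilon$ and $\log(1/\delta)$ is an agnostic learner [13]. Theorem 1 gives its running time. □

In the *$p$-Orthogonal Vectors problem* we are given $p$ lists of $N$ vectors in $\{0,1\}^\Delta$. We must decide whether one vector can be chosen from each list so that every coordinate is zero in some chosen vector. The $p$-OV hypothesis states that time $N^{p-\epsilon}\mathrm{poly}(\Delta)$ is impossible for every $\epsilon>0$ [21]. Several fine-grained hypotheses were refuted in 2026 (see [5]). To our knowledge this one remains open, and only the next theorem involves it.

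**Theorem 5.** *Let $d\ge2$ and $\epsilon>0$. If either mining problem can be solved in time $O(n^{(2d-1)/3-\epsilon})$, then $(2d-1)$-OV can be solved in time $N^{2d-1-3\epsilon}\mathrm{poly}(\Delta)$.*

*Proof.* For each coordinate, form the clause text in which $V_\tau$ indexes the vectors of list $\tau$ that are zero there. Label these texts positive. Also label as positive the text $E$ and, for each $i$, the clause text made of the whole family $Sub_i$. Label the texts $\mathtt a^vU\mathtt a^{N-v}$ negative. The total length is $O(\Delta N^3)$.

An orthogonal choice gives a pattern $Q$ with no error. Conversely, a pattern with no error is full. By Lemma 9 it selects at most one vector per list, and these vectors have a zero in every coordinate. Lists without a selected vector can be completed arbitrarily.

Finally, for $\sigma=|S_1|/m$, a frequent pattern of confidence $1$ is the same as a pattern with no error. □

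## 6 Conclusion

We showed that optimal patterns with $d$ words and bounded gaps can be found in time $\tilde O(n^{(2d-1)/3})$ on every sample. The same exponent is the leading coefficient of the VC-dimension, and it cannot be lowered without a faster algorithm for Orthogonal Vectors. For $d\ge3$, listing all classes takes time $\tilde\Theta(n^{2d/3})$ unconditionally.

The lower bounds use gaps of variable length. When every gap has a fixed length, our upper bounds still apply, but we do not claim that they are tight. We have neither optimized the dependence on $k$ nor implemented the algorithm. Finding the best dependence on $k$, and treating patterns that mix bounded and unbounded gaps, are natural next problems.
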